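\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\K}{K}
\DeclareMathOperator{\KC}{C}
\DeclareMathOperator{\diam}{diam}
\newcommand{\dimloc}{\dim_{\mathrm{loc}}}
\newcommand{\Dimloc}{\Dim_{\mathrm{loc}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
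\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bm}{\mathbf{m}}

\title{Optimal Outer Measures and Gauged Dimensions\\ in Computable Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
J.~Lutz and N.~Lutz proved that the local dimensions of a locally optimal outer measure on $\R^n$ equal the algorithmic dimensions. We extend their theorem to computable metric spaces and to gauged dimensions, and we prove converses. We work with lower semicomputable outer measures that are \emph{weakly finite}, a class larger than theirs. Our main theorem shows that, for such an outer measure, the local and algorithmic dimensions agree at a point for every doubling gauge family if and only if the outer measure is optimal there up to constant factors in mass and radius. In $\R^n$, agreement for every gauge family is equivalent to optimality up to a constant factor in mass alone. The proof rests on coding theorems for balls with constant additive error. These preserve the radius in $\R^n$. In general they multiply it by any constant greater than $2$, and $2$ does not suffice. For computable gauge families, we show that the doubling hypothesis is necessary, already in the Banach space $c_0$.
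\end{abstract}

\section{Introduction}

The algorithmic dimensions $\dim(x)$ and $\Dim(x)$ are the lower and upper rates at which information is needed to locate a point $x$~\cite{Lutz03,Mayo02,AHLM07}. They determine the Hausdorff and packing dimensions of sets through the point-to-set principle~\cite{LutLut18}. Following work of Mayordomo~\cite{Mayo18}, Lutz, Lutz, and Mayordomo~\cite{LuLuMa23} carried these dimensions and this principle to separable metric spaces. They also replaced the powers $\delta^s$ by \emph{gauge families}, which can distinguish among objects whose ordinary dimensions are all zero or all infinite. More recently, Dinowitz~\cite{Dino26} has proved dynamical point-to-set principles, and Miyabe~\cite{Miya26} has derived the Euclidean principle from a classical theorem on codes for balls.

Our subject is a connection with classical geometry that holds at each individual point. N.~Lutz~\cite{Lutz16} noticed that the algorithmic dimensions in $\R^n$ are the classical local dimensions of an outer measure $\bkappa$ built from Kolmogorov complexity, and Reimann made a related observation about Levin's continuous semimeasure (see~\cite{Reim24}). J.~Lutz and N.~Lutz~\cite{LutLut20} traced this to an optimality property. Their main theorem is that
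\begin{equation}\label{eq:LL}
\dimloc\mu(x)=\dim(x)\quad\text{and}\quad\Dimloc\mu(x)=\Dim(x)
\end{equation}
for every \emph{locally optimal} outer measure $\mu$ on $\R^n$ and every $x\in\R^n$. To our knowledge, this is the strongest earlier result of its kind. It gives only a sufficient condition. Its proof uses a coding theorem for dyadic cubes due to Case and J.~Lutz~\cite{CasLut15}, whose error at scale $2^{-r}$ is the complexity of $r$. A general metric space has no such cubes, and that error is already too large for the gauges $(\log\frac1\delta)^{-s}$.

In Section~\ref{sec:coding} we remove both obstacles. We introduce \emph{weakly finite} outer measures and prove that every weakly finite, lower semicomputable outer measure $\mu$ satisfies
\[\KC_{\lambda\delta}(x)\leq\log\frac{1}{\mu(B(x,\delta))}+O(1),\]
uniformly in $x$ and $\delta$, where $\KC_\delta(x)$ is the plain Kolmogorov complexity of $x$ at precision $\delta$. In $\R^n$ this holds with $\lambda=1$. In a computable metric space, always presented here by a dense sequence without repetitions, it holds for every $\lambda>2$. It can fail for $\lambda=2$.

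In Section~\ref{sec:opt} we prove our main theorem, Theorem~\ref{thm:main}. Its first part extends~\eqref{eq:LL} to all computable metric spaces, under a weaker optimality hypothesis, and to all gauge families that satisfy a mild spacing condition and, outside $\R^n$, a doubling condition. Its other two parts need no spacing and are equivalences. They identify the weakly finite, lower semicomputable outer measures for which the two kinds of dimension agree at a given point for all doubling gauge families or, in $\R^n$, for all gauge families.

In Section~\ref{sec:limits} we establish two limits on further improvement. The extension fails in the Banach space $c_0$ for every computable gauge family that is not doubling. Also, even on the real line, no arithmetical condition on $\mu$ is equivalent to~\eqref{eq:LL} holding everywhere.

Our coding theorems come from enumerating $O(1/\varepsilon)$ points that meet, or come near, all balls of measure greater than $\varepsilon$. For an additive measure that is known in advance, such sets are the weak $\varepsilon$-nets for Euclidean balls of Matou\v{s}ek, Seidel, and Welzl~\cite{MaSeWe90} and the density nets of Chan, Dinitz, and Gupta~\cite{ChDiGu06}, in which the factor $2$ already appears. The difficulty here is that $\mu$ is only subadditive and is revealed gradually, while an enumerated point can never be withdrawn. An antecedent for binary strings is the inequality between decision complexity and a priori complexity (see~\cite{UspShe96,ShUsVe17}).

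\section{Gauged Algorithmic and Local Dimensions}\label{sec:dims}

A \emph{computable metric space} is a metric space $(X,\rho)$ with a dense sequence $q_0,q_1,\ldots$ of distinct points such that the real numbers $\rho(q_i,q_j)$ are computable uniformly in $i$ and $j$. Throughout the paper, $X$ is such a space and $D=\{q_0,q_1,\ldots\}$. In $\R^n$ we take $D=\Q^n$. In the space $c_0$ of real sequences tending to $0$, with the supremum norm, we take the finitely supported rational sequences.

We write $B(x,\delta)$ for an open ball and, for an outer measure $\mu$ on $X$, abbreviate
\[\mu_x(\delta)=\mu(B(x,\delta)).\]
Logarithms are binary. From here on, asymptotic notation involving $\delta$ refers to $\delta\to0^+$, with constants that may depend on everything except $\delta$.

The plain and prefix Kolmogorov complexities $\KC(q_i)$ and $\K(q_i)$ are those of the index $i$. We use the following standard facts~\cite{ShUsVe17}. Both complexities are upper semicomputable. For $m\in\N$, fewer than $2^m$ points have $\KC(q)<m$. We have $\sum_q2^{-\K(q)}\leq1$ and
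\begin{equation}\label{eq:KC}
\K(q)\leq\KC(q)+2\log(\KC(q)+1)+O(1).
\end{equation}
Finally, by Levin's coding theorem, every summable, lower semicomputable function $D\to[0,\infty)$ is bounded by a constant multiple of $2^{-\K(q)}$.

For $E\subseteq X$, let $\KC(E)$ and $\K(E)$ be the minima of $\KC$ and $\K$ on $E\cap D$, where $\min\emptyset=\infty$. Let $\KC_\delta(x)=\KC(B(x,\delta))$.

A \emph{gauge function} is a continuous, nondecreasing function $[0,\infty)\to[0,\infty)$ whose unique zero is $0$. A \emph{gauge family} is a family $\varphi=(\varphi_s\mid s>0)$ of gauge functions such that $\varphi_t(\delta)=o(\varphi_s(\delta))$ whenever $s<t$.

\begin{definition}[\cite{LuLuMa23}]
The \emph{$\varphi$-gauged algorithmic dimension} and \emph{strong algorithmic dimension} of $x\in X$ are
\begin{align*}
\dim^\varphi(x)&=\inf\Big\{s\;\Big|\;\liminf_{\delta\to0^+}2^{\KC_\delta(x)}\varphi_s(\delta)=0\Big\},\\
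\Dim^\varphi(x)&=\inf\Big\{s\;\Big|\;\limsup_{\delta\to0^+}2^{\KC_\delta(x)}\varphi_s(\delta)=0\Big\},
\end{align*}
where $\inf\emptyset=\infty$.
\end{definition}

\begin{definition}
The \emph{lower} and \emph{upper $\varphi$-gauged local dimensions} of a finite outer measure $\mu$ at $x\in X$ are
\begin{align*}
\dimloc^\varphi\mu(x)&=\inf\Big\{s\;\Big|\;\limsup_{\delta\to0^+}\mu_x(\delta)/\varphi_s(\delta)=\infty\Big\},\\
\Dimloc^\varphi\mu(x)&=\inf\Big\{s\;\Big|\;\liminf_{\delta\to0^+}\mu_x(\delta)/\varphi_s(\delta)=\infty\Big\}.
\end{align*}
\end{definition}

The \emph{canonical} family $\theta_s(\delta)=\delta^s$ gives the four ordinary dimensions in~\eqref{eq:LL}, and in that case we omit the superscript.

\begin{definition}
A gauge family $\varphi$ is
\begin{enumerate}[(i)]
\item \emph{doubling} if $\varphi_t(2\delta)=O(\varphi_s(\delta))$ whenever $s<t$;
\item \emph{spaced} if $\varphi_t(\delta)\log^2\varphi_s(\delta)=O(\varphi_s(\delta))$ whenever $s<t$;
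\item \emph{computable} if $\varphi_s$ is a computable real function for each rational $s>0$.
\end{enumerate}
\end{definition}

The doubling condition is taken from~\cite{LuLuMa23}. By inserting parameters between $s$ and $t$, one sees that it implies $\varphi_t(c\delta)=O(\varphi_s(\delta))$ for every $c\geq1$. The powers $h^s$ of any gauge function $h$ form a spaced family. The families given near $0$ by $\delta^s$, $(\log\frac1\delta)^{-s}$, and $2^{-\delta^{-s}}$ are spaced and doubling. The family $2^{-s/\delta}$ is spaced but not doubling.

\section{Weak Finiteness and Coding Theorems}\label{sec:coding}

We begin with two notions from~\cite{LutLut20}, with $D$ in place of $\Q^n$. An outer measure $\mu$ on $X$ is \emph{strongly finite} if $\mu(X\setminus D)=0$ and $\sum_{q\in D}\mu(\{q\})<\infty$. It is \emph{lower semicomputable} if
\begin{enumerate}[(i)]
\item for each $\varepsilon>0$, some finite $A\subseteq D$ has $\mu(X\setminus A)<\varepsilon$; and
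\item $\mu(A)$ can be computably approximated from below, uniformly in the finite set $A\subseteq D$.
\end{enumerate}
Since $\mu(E)\leq\mu(E\cap A)+\mu(X\setminus A)$, condition (i) gives
\begin{equation}\label{eq:inner}
\mu(E)=\sup\{\mu(A)\mid A\subseteq E\cap D\text{ is finite}\}
\end{equation}
for all $E\subseteq X$. Thus, for rational $\varepsilon$, the relation $\mu(E)>\varepsilon$ is semidecidable from an enumeration of $E\cap D$.

\begin{definition}
An outer measure $\mu$ is \emph{weakly finite}, with \emph{bound} $b\in\N$, if for every $\varepsilon>0$, every family of pairwise disjoint sets of measure greater than $\varepsilon$ has at most $b/\varepsilon$ members.
\end{definition}

Such a $\mu$ has $\mu(X)\leq b$. Strongly finite outer measures are weakly finite, by countable subadditivity. A sum of two weakly finite outer measures is weakly finite, since one summand exceeds $\varepsilon/2$ wherever the sum exceeds $\varepsilon$.

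We use three lower semicomputable outer measures:
\[\bm(E)=\sum_{q\in E\cap D}2^{-\K(q)},\qquad\bkappa(E)=2^{-\K(E)},\qquad\bgamma(E)=2^{-\KC(E)}.\]
The first two are strongly finite and are studied on $\R^n$ in~\cite{LutLut20}. As noted there, Levin's theorem and subadditivity make $\bm$ \emph{globally optimal}: every strongly finite, lower semicomputable outer measure is at most a constant multiple of $\bm$. The outer measure $\bgamma$ is weakly finite, because fewer than $2/\varepsilon$ points have $\KC(q)<\log\frac1\varepsilon$. By definition,
\begin{equation}\label{eq:gamma}
\dimloc^\varphi\bgamma(x)=\dim^\varphi(x)\quad\text{and}\quad\Dimloc^\varphi\bgamma(x)=\Dim^\varphi(x).
\end{equation}
The following fact is our reason for going beyond strong finiteness.

\begin{observation}\label{obs:small}
If $\mu$ is a strongly finite outer measure on $\R^n$, then $\mu_x(\delta)=o(\bgamma_x(\delta))$ for Lebesgue almost every $x$.
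\end{observation}
\begin{proof}
The finite atomic measure with mass $\mu(\{q\})$ at each $q\in\Q^n$ bounds $\mu$ and is singular. By the differentiation theorem for measures, $\mu_x(\delta)=o(\delta^n)$ almost everywhere. On the other hand, listing binary digits of the coordinates of $x$ gives $\KC_\delta(x)\leq n\log\frac1\delta+O(1)$, so $\delta^n=O(\bgamma_x(\delta))$.
\end{proof}

In the rest of this section, $\mu$ is a lower semicomputable outer measure that is weakly finite with bound $b$. Both coding theorems use the same reduction.

\begin{observation}\label{obs:nets}
Let $\lambda\geq1$, let $a$ be a positive integer, and let $N_0,N_1,\ldots\subseteq D$ be uniformly computably enumerable sets with $|N_k|\leq a2^k$. Suppose that $N_k$ meets $B(x,\lambda\delta)$ whenever $\mu_x(\delta)>a2^{-k}$. Then there is a constant $c$ such that $\mu_x(\delta)\leq c\,\bgamma_x(\lambda\delta)$ for all $x\in X$ and $\delta>0$.
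\end{observation}
\begin{proof}
Describe $q\in N_k$ by its position in the enumeration of $N_k$, written with exactly $k+a$ bits. The length of this description determines $k$, so $\KC(q)\leq k+c_1$ for a constant $c_1$. If $\mu_x(\delta)>0$, take the least $k\in\N$ with $\mu_x(\delta)>a2^{-k}$. Then $\mu_x(\delta)\leq\max\{2a,b\}2^{-k}$ and $\bgamma_x(\lambda\delta)\geq2^{-k-c_1}$.
\end{proof}

We treat Euclidean spaces first. The splitting step below resembles the centroid shrinking used in box decomposition trees~\cite{AMNSW98}, and the piercing step follows the idea of~\cite{MaSeWe90}.

\begin{theorem}\label{thm:euclid}
For every weakly finite, lower semicomputable outer measure $\mu$ on $\R^n$, there is a constant $c$ such that, for all $x\in\R^n$ and $\delta>0$,
\[\mu(B(x,\delta))\leq c\,2^{-\KC_\delta(x)}.\]
\end{theorem}
\begin{proof}
Fix $k\in\N$, let $\varepsilon=2^{-k}$, and call a set \emph{heavy} if its measure exceeds $\varepsilon$. We use half-open dyadic cubes of all sides $2^r$, $r\in\Z$. Any two of them are nested or disjoint. Given a finite family $\cF$ of such cubes, call two points equivalent if they belong to the same members of $\cF$, and call the equivalence classes \emph{regions}.

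Start with $\cF=\emptyset$. Repeatedly search for a region $R$ and a dyadic cube $Q$ such that $R\cap Q$ and $R\setminus Q$ are both heavy, and add $Q$ to $\cF$. By~\eqref{eq:inner}, this search is effective and succeeds whenever such a pair exists.

Adding $Q$ splits only one region. Indeed, if a region has points both inside and outside $Q$, then a member of $\cF$ contains that region if and only if it contains $Q$, and this determines the region. After $m\geq1$ additions there are therefore $m+1$ regions, all of them heavy. So there are at most $b/\varepsilon$ additions. From now on $\cF$ denotes the final family. For every region $R$ and dyadic cube $Q$,
\begin{equation}\label{eq:nosplit}
\mu(R\cap Q)>\varepsilon\implies\mu(R\setminus Q)\leq\varepsilon.
\end{equation}

For a dyadic cube $Q$ of side $\ell$, let $G(Q)$ consist of the points of $(\ell/n)\Z^n$ in the closed concentric cube of side $5\ell$. Then $|G(Q)|\leq(5n+1)^n$. An open ball of radius at least $\ell$ that contains a point $u\in Q$ contains an open ball of radius exactly $\ell$ that contains $u$. It therefore meets $G(Q)$. Define
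\[N_k=\{q\in\Q^n\mid\{q\}\text{ is heavy}\}\cup\bigcup_{Q\in\cF}G(Q).\]
These sets are uniformly computably enumerable, and $|N_k|\leq b(1+(5n+1)^n)2^k$.

Let $B$ be an open ball of radius $\delta$ that misses $N_k$. By Observation~\ref{obs:nets}, it is enough to show that $\mu(B)\leq3^n(2^n+1)\varepsilon$. The ball $B$ meets at most $3^n$ dyadic cubes whose side is the power of $2$ in $(\delta,2\delta]$. Let $P$ be one of them. A member of $\cF$ that meets $B\cap P$ has side greater than $\delta$, so it contains $P$. Hence $B\cap P$ lies in a single region $R$.

Let $A\subseteq B\cap P\cap\Q^n$ be finite and heavy. No singleton in $A$ is heavy, so there is a dyadic cube $Q\subseteq P$ of least side for which $A\cap Q$ is heavy. Summing over the $2^n$ children of $Q$ gives $\mu(A\cap Q)\leq2^n\varepsilon$, and~\eqref{eq:nosplit} gives $\mu(A\setminus Q)\leq\mu(R\setminus Q)\leq\varepsilon$. By~\eqref{eq:inner}, then, $\mu(B\cap P)\leq(2^n+1)\varepsilon$. Summing over $P$ completes the proof.
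\end{proof}

In a general space we have no cubes with which to split heavy sets. Instead we attach to each heavy set a point that acts like a median: apart from a narrow range of radii, balls far from this point cannot capture almost all of the set.

\begin{lemma}\label{lem:guard}
Given a rational $\varepsilon>0$ and a finite set $S\subseteq D$ with $\mu(S)>2\varepsilon$, one can compute a point $y\in S$, the \emph{guard} of $S$, with the following property. There is a real $d\geq0$ such that, for all $p\in X$ and $r>0$,
\[\rho(p,y)>2r\ \text{ and }\ r\notin[d/2,2d)\implies\mu(S\setminus B(p,r))>\varepsilon.\]
\end{lemma}
\begin{proof}
For each $T\subseteq S$, at least one of $T$ and $S\setminus T$ has measure greater than $\varepsilon$. Approximating $\mu$ from below, we can thus find a family $\cH$ of subsets of $S$, each of measure greater than $\varepsilon$, that includes at least one set from each complementary pair. Let $d$ be the least diameter of a member of $\cH$. We can compute a set $T\in\cH$ with $\diam T\leq2d$: either $\cH$ includes a singleton, which we recognize because the $q_i$ are distinct, or all the diameters are positive computable reals. Let $y$ be any point of $T$.

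If $r<d/2$, then $S\cap B(p,r)\notin\cH$, so $S\setminus B(p,r)\in\cH$. If $r\geq2d$ and $\rho(p,y)>2r$, then every $z\in T$ has $\rho(p,z)>2r-2d\geq r$, so $T\subseteq S\setminus B(p,r)$.
\end{proof}

\begin{construction}\label{con:net}
Let $\varepsilon>0$ and $\eta\in(0,\frac12]$ be rational. Let $\Lambda$ be a computably enumerable set of positive rationals such that $r'\leq\eta r/2$ whenever $r,r'\in\Lambda$ and $r'<r$. Start with $N=\emptyset$. In round $i=1,2,\ldots$, search for $p_i\in D$, $r_i\in\Lambda$, and a finite set $S_i\subseteq D$ such that
\begin{enumerate}[(a)]
\item $S_i\subseteq B(p_i,(1-\eta)r_i)$ and $\mu(S_i)>2\varepsilon$;
\item $\rho(p_i,z)>2r_i$ for every $z$ currently in $N$.
\end{enumerate}
These conditions are semidecidable. If the search succeeds, compute the guard $y_i$ of $S_i$, add $p_i$ and $y_i$ to $N$, and begin the next round.
\end{construction}

\begin{lemma}\label{lem:rounds}
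Construction~\ref{con:net} completes at most $8b/\varepsilon$ rounds.
\end{lemma}
\begin{proof}
Suppose that rounds $1,\ldots,m$ are completed, and let $B_i=B(p_i,r_i)$. If $i<j$ and $B_i$ meets $B_j$, then (b) gives $2r_j<\rho(p_i,p_j)<r_i+r_j$, so $r_j<r_i$. Thus
\begin{equation}\label{eq:shrink}
i<j\ \text{ and }\ B_i\cap B_j\neq\emptyset\implies r_j\leq\eta r_i/2\leq r_i/4.
\end{equation}
For $i=m,m-1,\ldots,1$, define
\[U_i=S_i\cup\bigcup\{U_j\mid i<j\leq m\text{ and }U_j\cap S_i\neq\emptyset\}.\]
We show by downward induction on $i$ that $U_i\subseteq B_i$, and that each $U_j$ with $j>i$ is either contained in $U_i$ or disjoint from it.

If $j>i$ and $U_j$ meets $S_i$, then $U_j\subseteq U_i$ by definition. Moreover, $U_j\subseteq B_j$, so~\eqref{eq:shrink} gives $\diam U_j\leq\eta r_i$, and (a) gives $U_j\subseteq B_i$. Hence $U_i\subseteq B_i$. Now suppose that $j>i$ and that $U_j$ meets $U_i$ but not $S_i$. Then $U_j$ meets some $U_l$ with $l>i$ and $U_l\cap S_i\neq\emptyset$. By the induction hypothesis, $U_j$ and $U_l$ are nested. Only $U_l$ meets $S_i$, so $U_j\subseteq U_l\subseteq U_i$. This completes the induction.

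Call $i$ an \emph{ancestor} of $j$ if $i<j$ and $U_j\subseteq U_i$. Since the sets $U_i$ are nonempty, this makes $\{1,\ldots,m\}$ a forest in which incomparable nodes have disjoint sets $U_i$. In particular, the sets
\[P_i=U_i\setminus\bigcup\{U_j\mid j\text{ is a child of }i\}\]
are pairwise disjoint.

By (a) and weak finiteness, the forest has at most $b/\varepsilon$ leaves, and hence at most $b/\varepsilon$ nodes with two or more children. These two kinds of nodes, together with their parents, account for at most $4b/\varepsilon$ nodes.

Every remaining node $i$ has exactly one child $j$, which has exactly one child $l$. Let $d$ be the number that Lemma~\ref{lem:guard} associates with $S_i$ and $y_i$. We have $U_l\subseteq B_j\cap B_l$, so $r_l\leq r_j/4$ by~\eqref{eq:shrink}. At least one of $r_j$ and $r_l$ therefore lies outside $[d/2,2d)$. By (b), $\rho(p_j,y_i)>2r_j$ and $\rho(p_l,y_i)>2r_l$. Lemma~\ref{lem:guard} thus applies to $B_j$ or to $B_l$, and in either case
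\[\mu(P_i\cup P_j)=\mu(U_i\setminus U_l)\geq\mu(S_i\setminus U_l)>\varepsilon.\]
Charge $i$ to one of $P_i$ and $P_j$ that has measure greater than $\varepsilon/2$. At most $2b/\varepsilon$ sets are charged, each at most twice. So at most $4b/\varepsilon$ nodes remain, and $m\leq8b/\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:metric}
For every weakly finite, lower semicomputable outer measure $\mu$ on a computable metric space $X$ and every $\lambda>2$, there is a constant $c$ such that, for all $x\in X$ and $\delta>0$,
\[\mu(B(x,\delta))\leq c\,2^{-\KC_{\lambda\delta}(x)}.\]
\end{theorem}
\begin{proof}
Choose a rational $\eta\in(0,\frac12]$ and a positive integer $L$ with
\[\eta+2\,\frac{1+\eta}{1-\eta}\leq\lambda\quad\text{and}\quad(1+\eta)^{-L}\leq\frac\eta2.\]
For $k\in\N$ and $0\leq l<L$, run Construction~\ref{con:net} with $\varepsilon=2^{-k}$ and $\Lambda=\{(1+\eta)^{l+jL}\mid j\in\Z\}$. Let $N_k$ be the union of the $L$ resulting sets. The sets $N_k$ are uniformly computably enumerable, and $|N_k|\leq16bL2^k$ by Lemma~\ref{lem:rounds}.

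Suppose that $\mu_x(\delta)>2\varepsilon$. Choose an integer power $r$ of $1+\eta$ with $\delta<(1-\eta)r\leq(1+\eta)\delta$, and choose $p\in D$ with
\[\rho(p,x)<(1-\eta)r-\delta\leq\eta\delta.\]
Then $B(x,\delta)\subseteq B(p,(1-\eta)r)$, so by~\eqref{eq:inner} condition (a) holds for $p$, $r$, and some finite set. In the run for which $r\in\Lambda$, the last search never succeeds, so (b) fails in that round. Hence some $z\in N_k$ has $\rho(p,z)\leq2r$, and $\rho(x,z)<\eta\delta+2r\leq\lambda\delta$. The theorem follows from Observation~\ref{obs:nets}.
\end{proof}

The range of $\lambda$ cannot be enlarged.

\begin{example}
Let $S_0,S_1,\ldots$ be a computable list in which every finite subset of $\N$ occurs infinitely often. Let $X=D$ consist of distinct points $u_0,v_0,u_1,v_1,\ldots$. Give distinct points with the same letter distance $2$. Give $u_j$ and $v_i$ distance $1$ if $i\in S_j$, and distance $3$ otherwise. This is a metric, because two consecutive steps of length $1$ end at the letter where they began. Now assign weight $2^{-j}$ to $u_j$ and weight $0$ to $v_i$, and increase the distance between any two distinct points by the sum of their weights. The result is a computable metric space.

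For $m\geq1$, let $S=\{i<2^{m+1}\mid\KC(v_i)\geq m\}$, so that $|S|\geq2^m$. Choose $j\geq1$ with $S_j=S$, large enough that $\KC(u_l)\geq m$ for all $l\geq j$. For $\delta=1+3\cdot2^{-j-1}$ we have
\[\{v_i\mid i\in S\}\subseteq B(u_j,\delta)\subseteq B(u_j,2\delta)\subseteq\{v_i\mid i\in S\}\cup\{u_l\mid l\geq j\}.\]
Thus $\KC_{2\delta}(u_j)\geq m$. Since $\K(v_i)\leq m+2\log m+O(1)$ for $i<2^{m+1}$, we also have $\bm(B(u_j,\delta))=\Omega(m^{-2})$. Letting $m\to\infty$ shows that Theorem~\ref{thm:metric} fails for $\lambda=2$, even when $\mu=\bm$.
\end{example}

\section{Pointwise Algorithmic Optimality}\label{sec:opt}

Our optimality notions concern only the small balls about one point.

\begin{definition}
Let $\mu$ and $\nu$ be finite outer measures on $X$, let $x\in X$, and let $\varphi$ be a gauge family.
\begin{enumerate}[(i)]
\item $\mu$ \emph{sharply dominates} $\nu$ at $x$ if $\nu_x(\delta)=O(\mu_x(\delta))$.
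\item $\mu$ \emph{coarsely dominates} $\nu$ at $x$ if $\nu_x(\delta)=O(\mu_x(c\delta))$ for some $c\geq1$.
\item $\mu$ \emph{$\varphi$-dominates} $\nu$ at $x$ if there is a $c\geq1$ such that, whenever $s<t$,
\[\frac{\nu_x(\delta)}{\varphi_s(\delta)}=O\left(\frac{\mu_x(c\delta)}{\varphi_t(c\delta)}\right).\]
\end{enumerate}
\end{definition}

\begin{definition}
Let $\mu$ be a weakly finite, lower semicomputable outer measure on $X$. It is \emph{sharply optimal} (respectively, \emph{coarsely optimal}) at $x$ if it sharply (respectively, coarsely) dominates every weakly finite, lower semicomputable outer measure at $x$. It is \emph{$\varphi$-optimal} at $x$ if it $\varphi$-dominates every \emph{strongly} finite, lower semicomputable outer measure at $x$.
\end{definition}

Outer measures of all three kinds exist. Every globally optimal outer measure, such as $\bm$, is $\varphi$-optimal everywhere for every $\varphi$. For every weakly finite, lower semicomputable $\nu$, the sum $\bgamma+\nu$ is coarsely optimal everywhere by Theorem~\ref{thm:metric}. In $\R^n$ it is sharply optimal everywhere by Theorem~\ref{thm:euclid}. The latter theorem also shows that every $\mu$ that is sharply optimal at $x\in\R^n$ satisfies
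\[\log\frac1{\mu(B(x,\delta))}=\KC_\delta(x)+O(1).\]

We next compare these notions with local optimality. It is shown in~\cite[Section~4]{LutLut20} that a strongly finite, lower semicomputable $\mu$ on $\R^n$ is locally optimal if and only if every strongly finite, lower semicomputable $\nu$ satisfies $\nu_x(2^{-r})\leq2^{o(r)}\mu_x(2^{-r})$ for $r\in\N$, uniformly in $x$. We adopt this as the definition of \emph{locally optimal} on $X$.

\begin{observation}\label{obs:local}
A locally optimal outer measure is $\theta$-optimal at every point.
\end{observation}
\begin{proof}
If $2^{-r-1}<\delta\leq2^{-r}$, then $\nu_x(\delta)\leq2^{o(r)}\mu_x(2^{-r})\leq\delta^{-o(1)}\mu_x(2\delta)$. This gives $\theta$-domination with $c=2$.
\end{proof}

\begin{observation}\label{obs:dom}
Sharp domination at $x$ implies $\varphi$-domination at $x$ for every $\varphi$, and coarse domination implies it for every doubling $\varphi$. If $\mu$ $\varphi$-dominates $\nu$ at $x$, then
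\[\dimloc^\varphi\mu(x)\leq\dimloc^\varphi\nu(x)\quad\text{and}\quad\Dimloc^\varphi\mu(x)\leq\Dimloc^\varphi\nu(x).\]
\end{observation}
\begin{proof}
For $s<t$, we have $\varphi_t(c\delta)=O(\varphi_s(\delta))$ if $c=1$ or $\varphi$ is doubling. This proves the first sentence. Under $\varphi$-domination, if $\nu_x(\delta)/\varphi_s(\delta)\to\infty$ along a sequence of radii tending to $0$, then $\mu_x(c\delta)/\varphi_t(c\delta)\to\infty$ along the same sequence for every $t>s$. Both inequalities follow.
\end{proof}

\begin{lemma}\label{lem:spaced}
If $\varphi$ is spaced, then $\dimloc^\varphi\bkappa(x)\leq\dim^\varphi(x)$ and $\Dimloc^\varphi\bkappa(x)\leq\Dim^\varphi(x)$ for all $x\in X$.
\end{lemma}
\begin{proof}
Let $s<t$, and suppose that $2^{\KC_\delta(x)}\varphi_s(\delta)\to0$ along a sequence of radii tending to $0$. Along this sequence we eventually have $\KC_\delta(x)+1\leq\log(1/\varphi_s(\delta))$, so~\eqref{eq:KC} gives
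\[\frac{\varphi_t(\delta)}{\bkappa_x(\delta)}=O\big(2^{\KC_\delta(x)}\varphi_t(\delta)\log^2\varphi_s(\delta)\big)=O\big(2^{\KC_\delta(x)}\varphi_s(\delta)\big)\to0.\qedhere\]
\end{proof}

The next lemma says that every failure to dominate $\bgamma$ is detected by some gauge family. This family may depend on $\mu$ and $x$ and need not be computable.

\begin{lemma}\label{lem:detect}
If a finite outer measure $\mu$ does not sharply dominate $\bgamma$ at $x$, then there is a gauge family $\varphi$ with $\Dim^\varphi(x)=0$ and $\Dimloc^\varphi\mu(x)\geq1$. If $\mu$ does not coarsely dominate $\bgamma$ at $x$, then $\varphi$ can be chosen to be doubling.
\end{lemma}
\begin{proof}
For $j\geq1$, let $\lambda_j=1$ in the first case and $\lambda_j=2^j$ in the second. By hypothesis, there are radii $\delta_j\in(0,4^{-j})$ such that the numbers $\xi_j=\lambda_j\delta_j$ satisfy
\[\mu_x(\xi_j)\leq4^{-j}\bgamma_x(\delta_j).\]
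Note that $\xi_j\to0$. A point of least complexity in the open ball $B(x,\delta_j)$ also lies in a smaller concentric ball, so $\bgamma_x(\delta_j')=\bgamma_x(\delta_j)$ for some $\delta_j'\in(0,\delta_j)$. Let $\chi_j$ be $0$ on $[0,\delta_j']$, $1$ on $[\delta_j,\infty)$, and linear in between. Define
\[h(\delta)=\sum_{j\geq1}2^{-j}\bgamma_x(\delta_j)\chi_j(\delta),\qquad\omega(\delta)=\sum_{j\geq1}2^{-j}\min\{1,\delta/\xi_j\}.\]
Both series converge uniformly and define gauge functions. They satisfy
\[h\leq\bgamma_x,\quad h(\delta_j)\geq2^{-j}\bgamma_x(\delta_j),\quad\omega\leq1,\quad\omega(\xi_j)\geq2^{-j},\quad\omega(2\delta)\leq2\omega(\delta).\]

Let $\varphi_s(\delta)=h(\delta)\,\omega(\delta)^s$ in the first case, and let $\varphi_s(\delta)=h(\delta\,\omega(\delta)^s)\,\omega(\delta)^s$ in the second. For $s<t$ we have $\varphi_t\leq\omega^{t-s}\varphi_s$, so $\varphi$ is a gauge family. In the second case it is doubling, because $2\omega(2\delta)^t\leq\omega(\delta)^s$ for all small $\delta$.

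In both cases $2^{\KC_\delta(x)}\varphi_s(\delta)\leq\omega(\delta)^s\to0$ for every $s>0$, so $\Dim^\varphi(x)=0$. Also, for all $s\leq1$ and $j\geq1$,
\[\varphi_s(\xi_j)\geq\varphi_1(\xi_j)\geq2^{-j}h(\delta_j)\geq4^{-j}\bgamma_x(\delta_j)\geq\mu_x(\xi_j),\]
so $\Dimloc^\varphi\mu(x)\geq1$.
\end{proof}

Our main theorem concerns the gauged form of~\eqref{eq:LL}, namely
\begin{equation}\label{eq:main}
\dimloc^\varphi\mu(x)=\dim^\varphi(x)\quad\text{and}\quad\Dimloc^\varphi\mu(x)=\Dim^\varphi(x).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\mu$ be a weakly finite, lower semicomputable outer measure on a computable metric space $X$, and let $x\in X$.
\begin{enumerate}
\item Let $\varphi$ be a spaced gauge family, and suppose that $\varphi$ is doubling or $X=\R^n$. If $\mu$ is $\varphi$-optimal at $x$, then~\eqref{eq:main} holds.
\item The identities~\eqref{eq:main} hold for every doubling gauge family if and only if $\mu$ is coarsely optimal at $x$.
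\item If $X=\R^n$, then the identities~\eqref{eq:main} hold for every gauge family if and only if $\mu$ is sharply optimal at $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:metric}, $\bgamma$ coarsely dominates $\mu$ at $x$. If $X=\R^n$, then it does so sharply, by Theorem~\ref{thm:euclid}. Observation~\ref{obs:dom} and~\eqref{eq:gamma} therefore give
\begin{equation}\label{eq:lower}
\dimloc^\varphi\mu(x)\geq\dim^\varphi(x)\quad\text{and}\quad\Dimloc^\varphi\mu(x)\geq\Dim^\varphi(x)
\end{equation}
whenever $\varphi$ is doubling or $X=\R^n$.

In part 1, $\mu$ $\varphi$-dominates $\bkappa$ at $x$, so Observation~\ref{obs:dom} and Lemma~\ref{lem:spaced} give the inequalities opposite to~\eqref{eq:lower}. In the ``if'' directions of parts 2 and 3, $\mu$ coarsely or sharply dominates $\bgamma$ at $x$, so the opposite inequalities follow from Observation~\ref{obs:dom} and~\eqref{eq:gamma}.

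Conversely, suppose that~\eqref{eq:main} holds for every doubling gauge family. By Lemma~\ref{lem:detect}, $\mu$ coarsely dominates $\bgamma$ at $x$. Coarse domination is transitive, so Theorem~\ref{thm:metric} implies that $\mu$ is coarsely optimal at $x$. Similarly, if $X=\R^n$ and~\eqref{eq:main} holds for every gauge family, then $\mu$ sharply dominates $\bgamma$ at $x$ by Lemma~\ref{lem:detect}, and it is sharply optimal at $x$ by Theorem~\ref{thm:euclid}.
\end{proof}

Part 1 and Observation~\ref{obs:local} yield the following. The main theorem of~\cite{LutLut20} is the case $X=\R^n$ of its first statement.

\begin{corollary}\label{cor:m}
Let $X$ be a computable metric space.
\begin{enumerate}
\item Every locally optimal outer measure on $X$ satisfies~\eqref{eq:LL} at every point.
\item The outer measure $\bm$ satisfies~\eqref{eq:main} at every point for every spaced, doubling gauge family. If $X=\R^n$, then it does so for every spaced gauge family.
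\end{enumerate}
\end{corollary}

By Observation~\ref{obs:small}, a strongly finite, lower semicomputable outer measure on $\R^n$ fails to be sharply optimal at almost every point. By part 3 of Theorem~\ref{thm:main}, it violates~\eqref{eq:main} at each such point for some gauge family. Thus one must leave the strongly finite class in order to handle all gauge families. Applying this to $\bm$ shows that the spacing hypothesis cannot be omitted from part 1.

\section{Limits of the Correspondence}\label{sec:limits}

We first show that doubling is the right hypothesis outside Euclidean spaces. We use Lov\'asz's theorem~\cite{Lova78}: for $N\geq2M$, the graph on the $M$-element subsets of an $N$-element set in which disjoint sets are adjacent has chromatic number $N-2M+2$. Moran and Yehudayoff~\cite{MorYeh20} used this theorem for lower bounds on weak $\varepsilon$-nets, and Ivanov and Kadets~\cite{IvaKad26} did so in Banach spaces of trivial type. The next lemma applies the same idea to balls. All norms below are supremum norms.

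\begin{lemma}\label{lem:kneser}
Given $M\geq1$, one can compute $d$ and $v_1,\ldots,v_{3M}\in\{-1,0,1\}^d$ with the following property. For every $Y\subseteq\R^d$ with $|Y|\leq M$, some $u\in\{-2,0,2\}^d$ satisfies $\|u-y\|\geq2$ for all $y\in Y$ and $\|u-v_i\|\leq1$ for at least $M$ indices $i$.
\end{lemma}
\begin{proof}
Index the coordinates by the ordered pairs $(S,T)$ of disjoint $M$-element subsets of $\{1,\ldots,3M\}$. At $(S,T)$, let $v_i$ be $1$ if $i\in S$, $-1$ if $i\in T$, and $0$ otherwise. For each $M$-element subset $W$, let $u_W$ be $2$ if $W=S$, $-2$ if $W=T$, and $0$ otherwise. Then $\|u_W-v_i\|\leq1$ for $i\in W$, and $\|u_S-u_T\|=4$ for disjoint $S$ and $T$. If every $u_W$ were at distance less than $2$ from some point of $Y$, then coloring $W$ by that point would properly color a graph of chromatic number $M+2$ with at most $M$ colors.
\end{proof}

\begin{theorem}\label{thm:c0}
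If $\varphi$ is a computable gauge family that is not doubling, then there is a point $x\in c_0$ with $\dimloc^\varphi\bm(x)<\dim^\varphi(x)$.
\end{theorem}
\begin{proof}
There are $s<t$ with $\limsup_{\delta\to0^+}\varphi_t(2\delta)/\varphi_s(\delta)=\infty$. This remains true when $s$ is increased and $t$ is decreased, so we may take $s$ and $t$ to be rational.

We compute positive rationals $a_j$, starting with $a_0=1$, and natural numbers $m_j$, $d_j$, and $\ell_j$. The coordinates of $c_0$ are divided into consecutive blocks. Block $j$ has a \emph{first part} of length $d_j$ and a \emph{second part} of length $\ell_j$. Let $Z_j$ be the set of vectors that vanish beyond the first $j$ blocks and whose block $i$ lies in $a_i(\{-2,0,2\}^{d_i}\times\{-1,1\}^{\ell_i})$ for each $i<j$. In particular, $Z_0=\{0\}$.

Given $a_j$ and $Z_j$, find $m_j$ with
\begin{equation}\label{eq:mj}
2^{m_j}\varphi_t(a_j)>1,
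\end{equation}
and let $d_j$ be given by Lemma~\ref{lem:kneser} for $M=2^{m_j}$. Next find a rational $a_{j+1}\in(0,a_j/2)$ with
\begin{equation}\label{eq:aj}
4^{j+2}\,|Z_j|\,3^{d_j}\varphi_s(a_{j+1})<\varphi_t(2a_{j+1})<\tfrac12.
\end{equation}
Such a rational exists by continuity and our choice of $s$ and $t$. Finally, find $\ell_j$ with
\begin{equation}\label{eq:lj}
1<2^{\ell_j}\varphi_t(2a_{j+1})<4.
\end{equation}
These searches are effective, since they test strict inequalities between computable reals. As $|Z_{j+1}|=|Z_j|3^{d_j}2^{\ell_j}$, \eqref{eq:aj} and~\eqref{eq:lj} imply that
\begin{equation}\label{eq:Zj}
|Z_j|\,\varphi_s(a_j)<4^{-j}\quad\text{for all }j\geq1.
\end{equation}

Let $\nu_j$ be the distribution of $z+a_jv$, where $z$ is uniform on $Z_j$, and $v$ is drawn independently and uniformly from the list in Lemma~\ref{lem:kneser} for $M=2^{m_j}$ and placed in the first part of block $j$. Then $\nu=\sum_j2^{-j-1}\nu_j$ is strongly finite and lower semicomputable, so it is at most a constant multiple of $\bm$.

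We now choose $x$. Restrict the points $q$ with $\KC(q)<m_j$ to the first part of block $j$, and divide them by $a_j$. This gives a set $Y$ of fewer than $2^{m_j}$ vectors. Let $u_j$ be given by Lemma~\ref{lem:kneser} for this $Y$. On the second part of block $j$, each point $q$ is at distance less than $a_j$ from at most one vector in $a_j\{-1,1\}^{\ell_j}$. So there is a $\sigma_j\in\{-1,1\}^{\ell_j}$ such that $a_j\sigma_j$ is at distance at least $a_j$ there from every $q$ with $\KC(q)<\ell_j$. Let block $j$ of $x$ be $a_j(u_j,\sigma_j)$. Since $a_j\to0$, we have $x\in c_0$.

If $a_j<\delta\leq2a_j$, then $\KC_\delta(x)\geq m_j$. If $2a_{j+1}<\delta\leq a_j$, then $\KC_\delta(x)\geq\ell_j$. By~\eqref{eq:mj} and~\eqref{eq:lj}, it follows that $2^{\KC_\delta(x)}\varphi_t(\delta)>1$ for all $\delta\in(0,2]$. Hence $\dim^\varphi(x)\geq t$.

Let $z\in Z_j$ agree with $x$ on the first $j$ blocks. For at least one third of the choices of $v$, we have $\|x-z-a_jv\|\leq a_j$. Indeed, Lemma~\ref{lem:kneser} gives this on the first part of block $j$, and all later coordinates of $x$ have absolute value at most $a_j$. Choose $\delta_j\in(a_j,2a_j)$ with $\varphi_s(\delta_j)\leq2\varphi_s(a_j)$. For $j\geq1$, \eqref{eq:Zj} gives
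\[\frac{\nu_x(\delta_j)}{\varphi_s(\delta_j)}\geq\frac{2^{-j-1}}{6\,|Z_j|\,\varphi_s(a_j)}>\frac{2^j}{12}.\]
Hence $\dimloc^\varphi\bm(x)\leq s<t$.
\end{proof}

\begin{corollary}
For a computable gauge family $\varphi$, conditions (1) and (2) below are equivalent. If $\varphi$ is also spaced, then all three are equivalent.
\begin{enumerate}[(1)]
\item $\varphi$ is doubling.
\item In every computable metric space, \eqref{eq:main} holds whenever $\mu$ is coarsely optimal at $x$.
\item In every computable metric space, \eqref{eq:main} holds whenever $\mu$ is $\varphi$-optimal at $x$.
\end{enumerate}
\end{corollary}
\begin{proof}
The implications from (1) are in Theorem~\ref{thm:main}. If (1) fails, take the point $x\in c_0$ of Theorem~\ref{thm:c0}. Then $\bgamma+\bm$ refutes (2), and $\bm$ refutes (3).
\end{proof}

We close by returning to the original setting of~\cite{LutLut20}. One might hope that some adjustment of local optimality would be equivalent to~\eqref{eq:LL} holding everywhere. The following reduction rules out every arithmetical adjustment.

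\begin{theorem}\label{thm:pi11}
From an index for a nonempty computable tree $T\subseteq\N^{<\omega}$, one can compute an index for a strongly finite, lower semicomputable outer measure $\mu^T$ on $\R$ with the following properties. If $T$ has no infinite path, then $\mu^T$ is $\theta$-optimal at every point, and so satisfies~\eqref{eq:LL} everywhere. If $T$ has an infinite path, then $\mu^T$ violates~\eqref{eq:LL} at some point.
\end{theorem}
\begin{proof}
Starting from $[-2,2]$ at the root, compute intervals $J_\sigma=[z_\sigma-2l_\sigma,z_\sigma+2l_\sigma]$ for $\sigma\in\N^{<\omega}$, with $z_\sigma$ and $l_\sigma>0$ rational, such that
\[J_{\sigma i}\subseteq(z_\sigma+2^{-i-1}l_\sigma,\;z_\sigma+2^{-i}l_\sigma)\setminus\{q_{|\sigma|}\}\]
for all $i\in\N$. For each rational $q$, the nodes $\sigma$ with $q\in J_\sigma$ form a finite chain that can be computed from $q$. Therefore
\[w(q)=\prod_{\sigma\in T,\ q\in J_\sigma}l_\sigma^2\]
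is computable and lies in $(0,1]$. Define $\mu^T(E)=\sum_{q\in E\cap\Q}w(q)2^{-\K(q)}$. This outer measure is strongly finite and lower semicomputable, uniformly in $T$.

If $T$ has an infinite path, let $x$ be the point common to the intervals along it. For each $\sigma$ on the path, $B(x,l_\sigma)\subseteq J_\sigma$, so $\mu^T(B(x,l_\sigma))\leq l_\sigma^2$. Since $l_\sigma\to0$ along the path, $\Dimloc\mu^T(x)\geq2>\Dim(x)$.

Now suppose that $T$ has no infinite path. It is enough to show that $\mu^T$ sharply dominates $\bm$ at every $x$. If $x$ is rational, this holds because $\mu^T(\{x\})>0$. If $x\notin[-2,2]$, then $w=1$ near $x$. Otherwise, $x$ is irrational and there is a longest $\sigma\in T$ with $x\in J_\sigma$. Then $x$ is interior to $J_\sigma$ and lies outside the closed set $\{z_\sigma\}\cup\bigcup_{\sigma i\in T}J_{\sigma i}$. So $w$ is constant near $x$, and there $\mu^T$ is a positive multiple of $\bm$.
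\end{proof}

Well-foundedness of computable trees is $\Pi^1_1$-complete~\cite{Roge67}. Hence, among strongly finite, lower semicomputable outer measures on $\R$, no arithmetical property of indices is equivalent to~\eqref{eq:LL} holding everywhere. Local optimality is arithmetical, since it is equivalent to dominating $\bkappa$ on dyadic cubes up to a subexponential factor~\cite{LutLut20}. It follows that some $\mu^T$ is $\theta$-optimal everywhere without being locally optimal. Theorem~\ref{thm:main} thus covers more outer measures than the theorem of~\cite{LutLut20} even for strongly finite outer measures and ordinary dimensions on the real line.

\end{document}
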